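\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\veps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}

\title{Spectral Accuracy Needs Depth: Lower Bounds for Neural Networks Approximating Elliptic Solution Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang, Li and Yu obtained spectral accuracy with ChebNets, which are networks of rectified power units (RePU) whose depth grows with the accuracy. For functions of a fixed number of variables this growth can be avoided by using smooth activations or high powers. In this paper we prove that it cannot be avoided for the standard test problem of operator learning, the map from an analytic diffusion coefficient to the solution of Darcy's equation. On every bounded domain of dimension at least two, and for every nonzero analytic source, a network with $L$ hidden layers needs at least $\exp\big((\log\frac1\veps)^{c5^{-L}}\big)$ nodes to reach error $\veps$, even on a small fraction of the coefficients. The bound holds for RePU and spline activations of very high degree with arbitrary real weights, and for the usual smooth activations under a mild bound on the weights. In contrast, on a polygon, $(\log\frac1\veps)^{\mathcal O(1)}$ rectified quadratic units in $\log_2\log\frac1\veps+\mathcal O(1)$ layers suffice, and on an interval two hidden layers suffice. The proof finds a polynomial that is hard for shallow networks inside the perturbation series of the equation, by a high-frequency limit followed by reduction modulo a prime.
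\end{abstract}

\noindent\textbf{Keywords:} Deep neural networks, Rectified power units, Spectral accuracy, Operator learning, Darcy equation, Lower bounds

\noindent\textbf{MSC Classification:} 41A25, 65D15, 68T07, 35J25

\section{Introduction}

Deep neural networks are widely used to approximate the solutions of differential equations as functions of the data. Much of the supporting theory comes from their ability to reproduce spectral methods. We say that a family of networks has \emph{spectral accuracy} if it reaches error $\veps$ with $(\log\frac1\veps)^{\mathcal O(1)}$ nodes. Deep ReLU networks have this property for analytic functions \cite{OSZ}. Li, Tang and Yu \cite{LTY1,LTY2} represented polynomials exactly by networks of rectified power units (RePU)
\[
\sigma_s(t)=\max(0,t)^s,
\]
and their ChebNet \cite{TLY} is a stable version of this construction. All these networks get deeper as $\veps$ decreases.

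It is natural to ask whether the depth is needed. For ReLU it is, since a shallow network has too few linear pieces to approximate even $t^2$ well \cite{Yar,PV}. But this is a defect of the activation. With a smooth activation, or a power $s$ that grows with the accuracy, one hidden layer reproduces any polynomial to any precision. One layer therefore gives spectral accuracy for analytic functions of a fixed number of variables \cite{Mha}.

The question thus belongs to high dimensional problems, which are also the applications proposed in \cite{TLY}. The basic example is Darcy's equation
\begin{equation}\label{eq:pde}
-\nabla\cdot\big((1+b_y)\nabla u_y\big)=f\quad\text{in }\Omega,\qquad u_y\in H^1_0(\Omega).
\end{equation}
We assume that $\Omega\subset(-\pi,\pi)^m$ is open, that $m\ge2$, and that the real source $f\in H^{-1}(\Omega)$ is analytic and not identically zero on some ball $B_0\subset\Omega$. The coefficient is
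\begin{equation}\label{eq:coef}
b_y=\sum_{k\in\Z^m}\lambda_k y_k\psi_k,\qquad \lambda_k=\lambda e^{-\kappa|k|^\beta},\qquad \theta:=\sum_k\lambda_k<1,
\end{equation}
where $\lambda,\kappa>0$ and $0<\beta\le2$. Here $\psi_0=1$, and $\psi_k=\cos(k\cdot x)$, $\psi_{-k}=\sin(k\cdot x)$ when the first nonzero entry of $k$ is positive. For $\beta\ge1$ the coefficients are analytic. The parameter $y$ ranges over $[-1,1]^{\Z^m}$, which carries the uniform probability measure $\mu$. We shall see that it is already hard to approximate the single number
\[
F(y)=\langle f,u_y\rangle .
\]

Networks for parametric elliptic problems were built from the Neumann series by Kutyniok, Petersen, Raslan and Schneider \cite{KPRS}, and with $\sigma_2$ by Lei, Shi and Zeng \cite{LSZ}. Marcati and Schwab \cite{MS1,MS2} proved spectral accuracy for analytic data on tori and polytopes. Their networks have unbounded depth. We know of no earlier result that rules out the same rate with, say, two hidden layers and a suitable activation. The depth separations in \cite{Tel,ES,Saf} concern specially designed targets, the one in \cite{RWL} restricts the norms of the weights, and the lower bounds in \cite{Lan} concern worst-case operators. At inverse polynomial accuracy, separations between larger depths meet barriers from circuit complexity \cite{VS}.

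In this paper we show that no bounded depth gives spectral accuracy for \eqref{eq:pde}. Call $\phi:\R\to\R$ a \emph{spline of complexity $s$} if $\R$ can be split into at most $s$ intervals on each of which $\phi$ is a polynomial of degree at most $s$. Continuity is not required. For $s\ge2$, the function $\sigma_s$ is an example.

\begin{theorem}\label{thm:main}
Let $c=1/2000$. There is $n_0$, depending only on $\Omega,f,\lambda,\kappa,\beta$, such that the following holds for $n\ge n_0$ and $1\le L\le\frac14\log\log n$. Let $\Phi$ be a network with $L$ hidden layers, arbitrary real weights and
\[
N\le\exp\big(n^{c5^{-L}}\big)
\]
nodes, whose activations are splines of complexity at most $e^{\sqrt n}$. Then
\[
\mu\big\{y:\ |\Phi(y)-F(y)|\le2e^{-n}\big\}\le n^{-1/3}.
\]
\end{theorem}

The theorem has the following features.
\begin{enumerate}
\item It does not come from a weakness of the activation. A single node of the allowed kind approximates a given univariate analytic function far beyond the required accuracy. The result extends to $\tanh$, GELU and similar functions (Corollary~\ref{cor:smooth}).
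\item It concerns one fixed equation and most of its coefficients. Linear encoders, linear decoders and skip connections are free, so it applies to the usual neural operators (Corollary~\ref{cor:operator}).
\item It has the right form. For analytic data on a polygon and each fixed $L$, the least number $N_L(n)$ of nodes that gives error $e^{-n}$ in this model satisfies, for large $n$,
\[
\exp\big(n^{c5^{-L}}\big)\le N_L(n)\le\exp\big(Cn^{1/L}\log n\big),
\]
whereas $n^{\mathcal O(1)}$ nodes suffice at depth $\log_2n+\mathcal O(1)$ (Theorem~\ref{thm:upper}). The condition $m\ge2$ is necessary (Remark~\ref{rmk:1d}).
\end{enumerate}

The algebraic part of the proof builds on the partial derivative method of Nisan and Wigderson \cite{NW}. Limaye, Srinivasan and Tavenas \cite{LST} introduced the use of two groups of variables whose weights have a badly approximable ratio, together with the induction over layers and nested hard polynomials. Their bounds concern degrees logarithmic in the number of variables, and were recast with shifted partial derivatives in \cite{AGKST}. We owe the device of letting one group lower the degree, while the other raises it, to the depth-five lower bound \cite{OAI}. The estimates that we need are proved below in full. To apply them to \eqref{eq:pde}, we locate a hard polynomial in the Taylor expansion of $F$ and show that its hardness survives approximation.

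The paper is arranged as follows. Section~2 fixes notation and gives the upper bound. Sections~3 and~4 study the Taylor coefficients of shallow networks and of $F$, respectively. Theorem~\ref{thm:main} is proved in Section~5, and Section~6 concludes. Two measure estimates are proved in the appendix.

\section{Construction of deep RePU networks}

We begin with notation. A network with $L$ hidden layers and $N$ nodes is a list of $N$ functions of $y$, divided into $L$ layers. Each node has the form $\phi(g)$, where $g$ is an affine combination of the inputs and of the nodes in earlier layers. The activation $\phi$ may differ from node to node. An output is an affine combination of inputs and nodes. In each combination the coefficients of the inputs are summable, so every bounded linear functional of $b_y$ is available at no cost. Logarithms are natural, and $C$ denotes constants that depend only on the problem unless stated otherwise.

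Write $(X,Y)=\int X\cdot Y\,dx$, without complex conjugation, and give $H^1_0(\Omega)$ the norm $\|\nabla u\|_{L^2}$. Let $\Gamma$ be the orthogonal projection of $L^2(\Omega;\C^m)$ onto the gradients of $H^1_0$ functions, and let $E=\nabla u_0$. Equation \eqref{eq:pde} says $(I+\Gamma b_y)\nabla u_y=E$. Hence
\begin{equation}\label{eq:series}
F(y)=\sum_{j\ge0}F_j(b_y),\qquad F_j(b)=(-1)^j\big(E,(\Gamma b)^jE\big),\qquad |F_j(b)|\le C\|b\|_\infty^j .
\end{equation}
The forms $F_j$ and this bound make sense for complex $b$.

For the upper bound only, we assume that for every $n\ge2$ there is a space $V_n\subset H_0^1(\Omega)$ with
\begin{equation}\label{eq:width}
\dim V_n\le n^{C},\qquad \sup_y\operatorname{dist}(u_y,V_n)\le e^{-n}.
\end{equation}
This holds, with $hp$ finite element spaces, if $\Omega$ is a polygon, $f$ is analytic on $\overline\Omega$ and $\beta\ge1$; see \cite{MS2}. The next construction adapts \cite{KPRS,LSZ} to general powers.

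\begin{theorem}\label{thm:upper}
Assume \eqref{eq:width}. There is $C$ such that, if $n\ge C$, $s\ge2$ and $s^L\ge Cn$, then a $\sigma_s$ network with $L$ hidden layers and at most $Ln^{Cs}$ nodes approximates $F$ uniformly with error $e^{-n}$.
\end{theorem}

\begin{proof}
Let $\zeta_1,\dots,\zeta_M$ be an orthonormal basis of $V_{2n}$, and put $B_{ij}=-(b_y\nabla\zeta_i,\nabla\zeta_j)$ and $g_i=\langle f,\zeta_i\rangle$. Then $\|B\|\le\theta$, and $|F-g^T(I-B)^{-1}g|\le Ce^{-2n}$ by C\'ea's lemma. We have
\[
\begin{bmatrix}B&I\\0&I\end{bmatrix}^{J}=\begin{bmatrix}B^J&\sum_{j<J}B^j\\0&I\end{bmatrix},
\]
and the upper right block is within $\theta^J/(1-\theta)$ of $(I-B)^{-1}$. So it suffices to let each layer raise a $2M\times2M$ matrix to the power $s$. The entries of the power are forms of degree $s$ in $4M^2$ variables. These forms are spanned by at most $(4M^2)^s$ powers of linear forms, and $t^s=\sigma_s(t)+(-1)^s\sigma_s(-t)$.
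\end{proof}

The choices $s=\lceil(Cn)^{1/L}\rceil$ and $s=2$ give the upper bounds quoted in the introduction.

\begin{remark}\label{rmk:1d}
Let $\Omega$ be an interval and $\beta\ge1$. With $a=1+b_y$ and $g'=f$,
\[
F=\int\frac{g^2}a-\Big(\int\frac ga\Big)^2\Big/\int\frac1a .
\]
Replace $1/a$ by its trigonometric interpolant at $\mathcal O(n)$ points, and $1/t$ by a polynomial of degree $\mathcal O(n)$. Then one hidden layer computes the three integrals, and a second combines them. Thus for $m=1$, two hidden layers with $n^{\mathcal O(1)}$ nodes and polynomial activations of degree $\mathcal O(n)$ give error $e^{-n}$.
\end{remark}

\section{Taylor coefficients of shallow networks}

Fix $L\ge1$ and a power of two $q\ge128$. Define
\[
q_0=1,\qquad q_j=q^{5^{j-1}}\ \ (1\le j\le L),\qquad \alpha=1+\sum_{j=1}^L\frac1{q_j},\qquad \nu=(1+\alpha)q_L .
\]
Then $\nu$ is an \emph{odd} integer, and $2q_L<\nu<3q_L$.

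\subsection{A weighted rank}

Consider polynomials over a field in two finite groups of variables, $z=(v,w)$. A \emph{form of bidegree} $e=(e_1,e_2)$ is homogeneous of degree $e_1$ in $v$ and $e_2$ in $w$. We write $[g]_e$ for the part of $g$ with bidegree $e$, and put $|e|=e_1+e_2$. The \emph{weight} of a form of bidegree $e$ is $\wt=\alpha e_2-e_1$. The bidegree
\[
e_*=(\alpha q_L,q_L)
\]
has weight zero and $|e_*|=\nu$.

Let $w_i$ act on polynomials by multiplication. Let $v_i$ act on a monomial by removing one factor $v_i$, with result zero if there is none. These operators commute, so each polynomial $g$ defines an operator $T_g$, and $T_{gh}=T_gT_h$. For a form $g$ of bidegree $e$, let $T_g^a$ be the restriction of $T_g$ to forms of bidegree $a$. Its values have bidegree $(a_1-e_1,a_2+e_2)$.

Give each basis vector of bidegree $a$ the \emph{mass} $\pi_a=2^{-a_1-\alpha a_2}/Z$, where $Z$ makes the total mass of all monomials equal to one. For a form $g$ define
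\[
\rho(g)=\sum_a\pi_a\rank T_g^a\in[0,1],\qquad \bar\rho(g)=2^{-\wt(g)/2}\rho(g).
\]
Thus $1-\rho(g)$ is the mass of the kernel of $T_g$.

\begin{lemma}\label{lem:rank}
Both $\rho$ and $\bar\rho$ are subadditive on forms of the same bidegree. If the forms $g,h$ have no common variable, then $\rho(gh)=\rho(g)\rho(h)$, and unused variables do not affect $\rho$. Also $\rho(v_i)=\frac12$ and $\rho(w_i)=\rho(1)=1$. For all forms $g,h$,
\begin{equation}\label{eq:product}
\bar\rho(gh)\le2^{-|\wt(h)|/2}\,\bar\rho(g).
\end{equation}
\end{lemma}

\begin{proof}
Subadditivity is inherited from rank. For disjoint sets of variables, the space of polynomials is a tensor product, masses multiply, and $T_{gh}=T_g\otimes T_h$. The values at $v_i$, $w_i$ and $1$ follow by considering one variable. Applying $T_g$ first gives $\rho(gh)\le\rho(g)$. Applying $T_h$ first gives $\rank T_{gh}^a\le\rank T_g^{a'}$, where $a'$ is the shifted bidegree and $\pi_a=2^{\wt(h)}\pi_{a'}$. Hence $\rho(gh)\le\min(1,2^{\wt(h)})\rho(g)$, which is \eqref{eq:product}.
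\end{proof}

\begin{theorem}\label{thm:small}
Let $\Psi(z)$ be the output of a network with $L$ hidden layers, $N$ nodes, complex weights and polynomial activations of any degree. Then
\[
\rho([\Psi]_{e_*})\le(2\nu^2N)^L\,2^{-q/2}.
\]
\end{theorem}

\begin{proof}
Put $\eta_j=(2\nu^2N)^{j-1}2^{-q/2}$. We show by induction that every node $h$ in the first $j$ layers satisfies
\begin{equation}\label{eq:induction}
\bar\rho([h]_e)\le\eta_j\qquad\text{for }q_j\le|e|\le\nu .
\end{equation}
The theorem follows from the case $j=L$ by subadditivity.

(1) For a node of the first layer, $[h]_e$ is a multiple of $l(v)^{e_1}l'(w)^{e_2}$ with linear forms $l,l'$. By \eqref{eq:product}, $\bar\rho([h]_e)\le2^{-|e|/2}\le\eta_1$.

(2) Let $1\le j<L$. Call a nonzero bidegree $e$ \emph{small} if $|e|<q_j$, and \emph{large} if $q_j\le|e|\le\nu$. Small bidegrees satisfy
\begin{equation}\label{eq:dio}
|\alpha e_2-e_1|\ge\frac1{2q_j}.
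\end{equation}
This is clear if $e_2=0$. Otherwise, note that $\alpha_j=1+\sum_{i=1}^j1/q_i$ is an odd integer divided by $q_j$. So $|\alpha_je_2-e_1|\ge1/q_j$, while $(\alpha-\alpha_j)e_2\le2q_j^{-4}$.

(3) Let $h=\phi(g)$ lie in layer $j+1$, and let $q_{j+1}\le|e'|\le\nu$. Then $[h]_{e'}$ is a linear combination of monomials in the forms $[g]_e$ with $e$ small or large. The monomials with a large factor can be collected as $\sum_{e\text{ large}}[g]_e\,h_e$, with forms $h_e$. There are at most $\nu^2$ large bidegrees, and each has $\bar\rho([g]_e)\le N\eta_j$. By \eqref{eq:product}, this part contributes at most $\nu^2N\eta_j$.

Each remaining monomial has $r\ge q_{j+1}/q_j=q_j^4$ small factors. By \eqref{eq:product} and \eqref{eq:dio}, its value of $\bar\rho$ is at most $2^{-r/(4q_j)}\le2^{-q_j^3/8}\,2^{-r/(8q_j)}$. There are at most $q_j^2$ small bidegrees, so the sum over all these monomials is at most
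\[
2^{-q_j^3/8}\big(1-2^{-1/(8q_j)}\big)^{-q_j^2}\le2^{-q_j^3/8}(16q_j)^{q_j^2}\le2^{-q_j^2}\le\eta_j .
\]
Hence $\bar\rho([h]_{e'})\le\eta_{j+1}$. Nodes in earlier layers satisfy this bound already, and \eqref{eq:induction} is proved.
\end{proof}

\subsection{A polynomial of large rank}

Let $t_j=q_j/q_{j-1}$ and $r_j=128t_j^2$. Define
\[
G_1=vw,\qquad G_{j+1}=v\cdot\Big(\sum_{i=1}^{r_j}G_j^{(i)}\Big)^{t_j},\qquad G=G_{L+1}.
\]
Here the $G_j^{(i)}$ are copies of $G_j$ in disjoint sets of variables, and each displayed $v$ or $w$ is one new variable of the corresponding group. By induction, $G_j$ has degree $q_{j-1}$ in $w$ and weight $q_{j-1}\sum_{i=j}^L1/q_i\in[0,1]$. So $G$ has bidegree $e_*$. Its number $d$ of variables lies between $2\prod r_j$ and $3\prod r_j$. Since $\prod r_j=128^Lq_L^2$ and $128^L\le q_L$,
\begin{equation}\label{eq:d}
\nu^2\le d\le q_L^4 .
\end{equation}

We shall use a description of $G$ by paths. Represent a variable by a labelled edge, a product by joining graphs in series, and a sum by joining them in parallel. This gives a directed graph with one source, one sink and $\nu$ layers of at most $d$ edges each. The polynomial $G$ is the sum, over all paths from source to sink, of the product of the labels.

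\begin{theorem}\label{thm:large}
Over a field of characteristic $p>d$, we have $\rho(G)\ge\frac14$.
\end{theorem}

\begin{proof}
We have $\rho(G_1)=\frac12$. Suppose $\rho(G_j)\ge\frac14$, and write $t=t_j$, $r=r_j$ and $S=\sum_iG_j^{(i)}$. By Lemma~\ref{lem:rank}, it suffices to show that the kernel of $T_S^t$ has mass at most $\frac12$.

(1) The operator $T=T_{G_j}$ moves bidegrees along lines that meet the first quadrant in bounded segments. So it has a Jordan basis of forms, made of finite chains $x_1\mapsto x_2\mapsto\cdots\mapsto x_l\mapsto0$. Each arrow $x_i\mapsto x_{i+1}$ multiplies the mass by $\eta=2^{-\wt(G_j)}\in[\frac12,1]$, and $\rho(G_j)$ is the total mass of the tails of these arrows. Let $T'$ keep only the arrows with $i$ odd. It splits the basis into pairs and singletons. Since masses decrease along each chain, the pairs have total mass at least $\frac18$.

Conjugating $T$ by the map $x_i\mapsto\tau^{\lfloor(i-1)/2\rfloor}x_i$, with $\tau$ an indeterminate, and then setting $\tau=0$, gives $T'$. Now $T_S$ is the sum of $r$ copies of $T$, acting on the factors of a tensor power. Let $U$ be the corresponding sum for $T'$. Specialization does not increase rank, so the kernel of $T_S^t$ has no more mass than that of $U^t$.

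(2) The tensor power is a direct sum of $U$-invariant blocks, each a product of pairs and singletons. A block with $h$ pairs has a basis indexed by the subsets of an $h$-element set. On subsets of size $i$, the operator $U^t$ is $t!$ times the inclusion matrix between subsets of sizes $i$ and $i+t$. By Wilson's theorem \cite{Wil}, all such matrices have maximal rank in characteristic $p>h$. Put $\mathsf p_i=\binom hi\eta^i/(1+\eta)^h$. The kernel of $U^t$ therefore takes the following fraction of the mass of the block:
\[
\sum_i\frac{\eta^i}{(1+\eta)^h}\Big(\binom hi-\binom h{i+t}\Big)_+
\le\sum_i(\mathsf p_i-\mathsf p_{i+t})_+\le t\max_i\mathsf p_i\le\frac{2t}{\sqrt{h+1}} .
\]
We used $\eta\le1$, unimodality, and the standard bound $(\pi/(8\operatorname{Var}))^{1/2}$ for binomial probabilities, where $\operatorname{Var}\ge2h/9$.

(3) If a block is chosen according to its mass, $h$ is binomial with $r$ trials and success probability at least $\frac18$. The mean of $1/(h+1)$ is then at most $8/r$. So the kernel has mass at most $2t\sqrt{8/r}=\frac12$.
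\end{proof}

\section{Taylor coefficients of the solution operator}

For a complex polynomial $g$, let $\|g\|$ be the sum of the moduli of its coefficients. We identify a complex trigonometric polynomial $b_y$ with its parameter vector $y$. A linear map $A$ from $\C^d$ to trigonometric polynomials is then a matrix, and $|A|$ denotes the sum of the moduli of its entries. This section proves the following result.

\begin{theorem}\label{thm:probe}
Let $d$ exceed a constant that depends only on the problem. Then there are a family $\cA$ of at most $d^{300}$ linear maps from $\C^d$ to trigonometric polynomials with frequencies $|k|\le d^{300}$, and a form $H$ of bidegree $e_*$ with integer coefficients, such that
\[
\rho(H)\ge\frac14\ \text{ over }\C,\qquad
\Big\|\sum_{A\in\cA}[F_\nu(Az)]_{e_*}-H\Big\|\le\frac1{2\|H\|}.
\]
Moreover, $\|H\|$ and all $|A|$ are at most $\exp(d^{300})$.
\end{theorem}

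\subsection{A periodic model and its reduction modulo a prime}

Let $\gamma(\xi)=\xi\xi^T/(\xi\cdot\xi)$. Suppose that each edge $\mathsf e$ of the graph of $G$, with label $z_{\mathsf e}$, is given a frequency $k_{\mathsf e}\in\Z^2$. For any sequence of edges $\mathsf e_1,\dots,\mathsf e_\nu$, with repetitions allowed, put $P_j=k_{\mathsf e_1}+\dots+k_{\mathsf e_j}$. Define
\begin{equation}\label{eq:model}
W(z)=\sum_{\mathsf e_1,\dots,\mathsf e_\nu:\ P_\nu=0}\tr\big(\gamma(P_{\nu-1})\cdots\gamma(P_1)\big)\,z_{\mathsf e_1}\cdots z_{\mathsf e_\nu}.
\end{equation}
Up to sign, this is a term of the classical series for the trace of an effective conductivity \cite{Mil}. Most sequences in the sum are not paths. We separate the paths from the others by the denominators $|P_j|^2$.

For large $d$, the prime number theorem for arithmetic progressions gives a prime $p\equiv1\pmod4$ with $d^{14}<p<2d^{14}$. Let $\ell=\operatorname{lcm}(1,\dots,p^2-1)$. Then $p$ divides $\ell$ exactly once, and $\ell\le4^{p^2}$ by Chebyshev's bound.

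\begin{lemma}\label{lem:prime}
There are frequencies with $|k_{\mathsf e}|<p$ such that $P_1,\dots,P_{\nu-1}$ are nonzero for every sequence of edges, and $\ell^{\nu-1}W$ is an integer polynomial congruent modulo $p$ to a nonzero multiple of $G$.
\end{lemma}

\begin{proof}
(1) Write $p=\varpi_1^2+\varpi_2^2$, and put $\varpi=(\varpi_1,\varpi_2)$ and $\varpi'=(\varpi_1,-\varpi_2)$. These vectors are independent, and $\varpi\cdot\varpi'\equiv2\varpi_1^2\not\equiv0\pmod p$. We have
\[
|a\varpi+a'\varpi'|^2=(a^2+a'^2)p+2aa'\,\varpi\cdot\varpi' .
\]
For integers $|a|,|a'|<p$, this is divisible by $p$ exactly when $aa'=0$. In that case we say that the vector lies \emph{on an axis}.

Number the vertices other than the source and sink by $i=1,2,\dots$; there are fewer than $\nu d$ of them. If vertex $i$ has distance $j$ from the source, put
\[
n_i=d^6+jd^2+i,\qquad K_i=\begin{cases}n_i\varpi,&j\text{ odd},\\ n_i\varpi',&j\text{ even}.\end{cases}
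\]
The $n_i$ are distinct and positive. Give the source and the sink the vector $0$, and let $k_{\mathsf e}$ be the vector of the head of $\mathsf e$ minus that of its tail. Every partial sum $P_j=a\varpi+a'\varpi'$ has $|a|+|a'|\le4\nu d^6\le d^7$, so $|P_j|<p$.

(2) Consider a sum of $r$ edge frequencies, $1\le r\le\nu$, in which $r_0$ edges leave the source and $r_1$ enter the sink. Its coordinates satisfy
\[
a+a'=(r_0-r_1)d^6+(r-\nu r_1)d^2+r',\qquad |r'|<\nu^2d\le d^2 .
\]
As $|r-\nu r_1|\le d$, this can vanish only if $r_0=r_1$ and $r=\nu r_1$. Hence $P_j\ne0$ for $j<\nu$. Moreover, a sequence with $P_\nu=0$ contains exactly one source edge and one sink edge. We call all other edges \emph{inner}.

(3) The trace in \eqref{eq:model} equals
\[
(P_{\nu-1}\cdot P_1)\prod_{j=1}^{\nu-2}(P_j\cdot P_{j+1})\Big/\prod_{j=1}^{\nu-1}|P_j|^2 .
\]
After multiplication by $\ell^{\nu-1}$ it is an integer, and this integer is divisible by $p$ unless $P_1,\dots,P_{\nu-1}$ all lie on the axes. Consider a sequence for which they do. The frequency of an inner edge is not on an axis. Since $P_1=k_{\mathsf e_1}$ and $P_{\nu-1}=-k_{\mathsf e_\nu}$, the edges $\mathsf e_1,\mathsf e_\nu$ are the source edge and the sink edge in some order, and all others are inner.

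Let $i\to i'$ be an inner edge, so that $K_i$ and $K_{i'}$ lie on different axes. For any vertex $h$, the vector $K_h+K_{i'}-K_i$ has a positive coordinate along $K_{i'}$. It therefore lies on an axis only if $h=i$. In the same way, $-K_h+K_{i'}-K_i$ lies on an axis only if $h=i'$. Thus a sequence that starts with a source edge is a path, and one that starts with a sink edge is a path read backwards.

Conversely, each path gives these two sequences. Along them the $P_j$ alternate between the two axes. As $\nu-1$ is even, the trace is $(\varpi\cdot\varpi'/p)^{\nu-1}$. Hence
\[
\ell^{\nu-1}W\equiv2\big((\ell/p)\,\varpi\cdot\varpi'\big)^{\nu-1}G\pmod p.\qedhere
\]
\end{proof}

\subsection{Extension to general domains}

We recover $W$ from $F_\nu$ by using localized, rapidly oscillating coefficients. A single frequency would give only algebraic accuracy, so we extrapolate.

Regard $\Omega$ as a subset of the torus $(\R/2\pi\Z)^m$, and extend fields by zero. Fix a function $0\le\chi\le1$ of Gevrey class two, compactly supported in $B_0$ and equal to one on a smaller ball. The field $E$ is analytic in $B_0$. It does not vanish identically on the smaller ball, because $-\nabla\cdot E=f$. So the matrix
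\[
\Xi=\int\chi^{2\nu}EE^T\,dx
\]
has trace bounded below by a positive constant independent of $\nu$. Put
\[
K=d^{30},\qquad R=K^3,\qquad \omega_0=160\nu R,\qquad c_i=\prod_{1\le j\le K,\ j\ne i}\frac i{i-j}\quad(1\le i\le K).
\]
A tilde denotes truncation of a Fourier series to $|k|\le R$.

\begin{lemma}\label{lem:local}
Let $k_1,\dots,k_\nu\in\Z^m$ have partial sums $P_j$, with $P_1,\dots,P_{\nu-1}\ne0$. For an integer $\omega$, put
\[
I(\omega)=(E,\,b_\nu\Gamma b_{\nu-1}\cdots\Gamma b_1E),\qquad b_j=\tilde\chi^2\,e^{\ii\omega k_j\cdot x}.
\]
Let $I_\infty=\tr(\Xi\,\gamma(P_{\nu-1})\cdots\gamma(P_1))$ if $P_\nu=0$, and $I_\infty=0$ otherwise. If $d$ exceeds a constant that depends only on the problem, then
\[
\Big|\sum_{i=1}^Kc_iI(i\omega_0)-I_\infty\Big|\le e^{-K/2}.
\]
\end{lemma}

\begin{proof}
(1) Let $\Gamma_0$ be the projection onto periodic gradients. It is the Fourier multiplier $\gamma(k)$, with $\gamma(0)=0$. For any field $X\in L^2$, both $\Gamma X$ and $\Gamma_0X$ are gradients with divergence $\nabla\cdot X$ in $B_0$. Their difference is therefore harmonic in $B_0$. By the interior estimates for harmonic functions, $\chi(\Gamma-\Gamma_0)X$ is of Gevrey class two, with Fourier coefficients at most $Ce^{-\sqrt{|k|}/C}\|X\|_{L^2}$. The coefficients of $\chi$ and $V=\chi E$ decay in the same way.

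Let $\Pi$ project onto the frequencies $|k|>R$. Taking an adjoint, we obtain
\begin{equation}\label{eq:delta}
\|(\Gamma-\Gamma_0)\chi\Pi\|,\quad\|\chi-\tilde\chi\|_\infty,\quad\|V-\tilde V\|_{L^2}\ \le\ \delta:=Ce^{-\sqrt R/C}.
\end{equation}

(2) Let $\omega\ge\omega_0$, and write $\epsilon_j=e^{\ii\omega k_j\cdot x}$, $M=\chi\Gamma\chi$ and $M_0=\tilde\chi\Gamma_0\tilde\chi$. Replacing $\tilde\chi$ by $\chi$ turns $I(\omega)$ into $(V,\epsilon_\nu M\cdots M\epsilon_1V)$. Now replace $V$ by $\tilde V$ and each $M$ by $M_0$, working from right to left. When the $j$th factor $M$ is replaced, its argument has spectrum within distance $2\nu R$ of $\omega P_j$. This argument is fixed by $\Pi$, and $\|(M-M_0)\Pi\|\le4\delta$ by \eqref{eq:delta}. All the operators have norm at most two. Hence
\[
\big|I(\omega)-(\tilde V,\epsilon_\nu M_0\cdots M_0\epsilon_1\tilde V)\big|\le C\nu2^\nu\delta .
\]
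The integrand in the last pairing has spectrum within $2\nu R$ of $\omega P_\nu$, so the pairing vanishes if $P_\nu\ne0$. If $P_\nu=0$, it equals $J(1/\omega)$, where
\[
J(h)=\big(\tilde V,\ \tilde\chi\gamma(P_{\nu-1}-\ii h\nabla)\tilde\chi\cdots\tilde\chi\gamma(P_1-\ii h\nabla)\tilde\chi\,\tilde V\big).
\]
By \eqref{eq:delta}, $|J(0)-I_\infty|\le C\nu2^\nu\delta$.

(3) Only frequencies $|\xi|\le2\nu R$ occur in $J$. For complex $|h|\le1/(8\nu R)$ we have $|h\xi|\le|P_j|/4$, which gives $\|\gamma(P_j+h\xi)\|\le4$. So $J$ is holomorphic and bounded by $C8^\nu$ on this disc. For $|h|\le1/\omega_0$, it differs from its Taylor polynomial of degree $K-1$ by at most $C8^\nu20^{-K}$.

The $c_i$ are the Lagrange weights for extrapolation from the points $1/(i\omega_0)$ to zero, and
\[
\sum_i|c_i|\le\frac{(2K)^{K-1}}{(K-1)!}\le6^K .
\]
In both cases the total error is at most $C6^K(\nu2^\nu\delta+8^\nu20^{-K})$. Since $\sqrt R=K^{3/2}$ and $\nu\le\sqrt d$, this is less than $e^{-K/2}$ for large $d$.
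\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:probe}]
Take the frequencies of Lemma~\ref{lem:prime}, and let $H=[\ell^{\nu-1}W]_{e_*}$. The matrices $T_H^a$ have integer entries, and reduction modulo $p$ does not increase their ranks. So $\rho(H)\ge\frac14$ by Theorem~\ref{thm:large}. There are at most $\nu d$ edges and each trace in \eqref{eq:model} has modulus at most one. Thus, for large $d$,
\[
\|H\|\le(\ell\nu d)^\nu\le\exp(d^{29}).
\]

Let $\iota$ range over the $m\times2$ matrices whose columns are $\mathbf e_j$ and $\pm\mathbf e_{j'}$, where $\mathbf e_j\ne\mathbf e_{j'}$ are coordinate vectors. Then
\[
\gamma(\iota P)=\iota\gamma(P)\iota^T,\qquad \sum_\iota\iota^T\Xi\iota=2(m-1)(\tr\Xi)I_2 .
\]
Choose $\tau_i$ with $\tau_i^\nu=-c_i\ell^{\nu-1}/(2(m-1)\tr\Xi)$, and let $\cA$ consist of the maps
\[
A_{i,\iota}z=\tau_i\,\tilde\chi^2\sum_{\mathsf e}z_{\mathsf e}\exp\big(\ii\,i\omega_0\,(\iota k_{\mathsf e})\cdot x\big),\qquad 1\le i\le K .
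\]
Expand $F_\nu(A_{i,\iota}z)$ by \eqref{eq:series}, and apply Lemma~\ref{lem:local} to each $\iota$ and each sequence of edges. This gives
\[
\Big\|\sum_{A\in\cA}F_\nu(Az)-\ell^{\nu-1}W\Big\|\le C(\ell\nu d)^\nu e^{-K/2}\le\tfrac12\exp(-d^{29}).
\]
Finally, there are $2m(m-1)K$ maps, and their frequencies are at most $K\omega_0p+2R\le d^{136}$. For these frequencies $1/\lambda_k\le C\exp(\kappa d^{272})$. Also $|\tau_i|\le\exp(d^{31})$, and the Fourier coefficients of $\tilde\chi^2$ have a bounded sum of moduli. Hence $|A|\le\exp(d^{300})$.
\end{proof}

\section{Approximating the solution operator by shallow networks}

A point $y\in\R^D$ is \emph{regular} for a spline network if the activations can be replaced by polynomials without changing any node near $y$. We need two lemmas, which are proved in the appendix. In both, $\mu_D$ is the uniform probability measure on $[-1,1]^D$.

\begin{lemma}\label{lem:deriv}
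Let $\Phi$ be a network on $\R^D$ with $L$ hidden layers, $N$ nodes and spline activations of complexity $s$. Then almost every point is regular. Let $Q$ be a real polynomial of degree at most $s$, and let $\veps,\eta>0$. The set of regular points at which $|\Phi-Q|\le\veps$, but some partial derivative of $\Phi-Q$ of order $\nu$ exceeds $2\eta$ in modulus, has $\mu_D$-measure at most
\[
\nu^2(D+1)^\nu(3Ns^L)^{L+1}(\veps/\eta)^{1/\nu}.
\]
\end{lemma}

\begin{lemma}\label{lem:log}
Let $r_0>1$, and let $h$ be a polynomial on $\C^D$ with $h(0)\ne0$ and $|h(y)|\le1$ for $\|y\|_\infty\le r_0$. Then, with $C$ depending only on $r_0$,
\[
\int\log\frac1{|h|}\,d\mu_D\le C\log(2D)\log\frac1{|h(0)|}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We proceed in four steps. All estimates are for $n\ge n_0$, uniformly in $L$.

(1) \emph{Parameters.} Let $q$ be the largest power of two with $q_L\le n^{1/5000}$. Then $q>\frac12n^{2c5^{-L}}$, so $\log N\le\sqrt{2q}$. Since $5^L\le\sqrt{\log n}$, the number $q$ grows faster than any power of $\log n$. In particular Theorem~\ref{thm:probe} applies, and
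\begin{equation}\label{eq:par}
\nu\le d^{300}\le n^{1/4},\qquad n^{1/4}(2\nu^2N)^L2^{-q/2}\le\tfrac1{16}
\end{equation}
by \eqref{eq:d}. Let $\cA$ and $H$ be given by that theorem.

(2) \emph{Reduction to a polynomial.} Put $J=\lceil n^{2+2/\beta}\rceil$. Let $Q(y)$ be the sum of the terms $j\le J$ in \eqref{eq:series}, with $b_y$ truncated to $|k|\le J$. Then $|F-Q|\le e^{-n}$ on the parameter set. The polynomial $Q$ has degree at most $J$ and depends on $D$ variables, with $\log D\le C\log n$. Fix $r_0>1$ with $r_0^2\theta<1$. Then $|Q|\le C$ on the complex polydisc of radius $r_0^2$.

Fixing the other parameters changes only the biases of $\Phi$. By Fubini's theorem, it suffices to show that $\mu_D\{|\Phi-Q|\le3e^{-n}\}\le n^{-1/3}$ for a network $\Phi$ on $\R^D$.

(3) \emph{Comparison of derivatives.} For a function $g$ that is a polynomial near $y$, define the form
\[
\cD_yg=\sum_{A\in\cA}\Big[\frac1{\nu!}\,g^{(\nu)}(y)(Az,\dots,Az)\Big]_{e_*}.
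\]
If the partial derivatives of order $\nu$ at $y$ are at most $B$ in modulus, then $\|\cD_yg\|\le n^{1/4}e^{\sqrt n}B/\nu!$. Put $H_y=\cD_yQ$. Theorem~\ref{thm:probe} and Cauchy's estimates give
\begin{equation}\label{eq:Hy}
\|H_0-H\|\le\frac1{2\|H\|},\qquad \|H_y\|\le\Lambda:=e^{2\sqrt n}\quad(y\in\C^D,\ \|y\|_\infty\le r_0).
\end{equation}

Apply Lemma~\ref{lem:deriv} with $s=\lfloor e^{\sqrt n}\rfloor$, $\veps=3e^{-n}$ and $\eta=e^{-n/2}$. The exceptional set has measure at most $\exp(CL^2\sqrt n-\frac12n^{3/4})\le1/n$. Let $S$ be the set of all other regular points with $|\Phi-Q|\le3e^{-n}$. At such a point we replace the activations by polynomials and apply Theorem~\ref{thm:small} to each of the networks $z\mapsto\Phi(y+Az)$. With \eqref{eq:par}, we obtain
\begin{equation}\label{eq:good}
\|\cD_y\Phi-H_y\|\le e^{-n/4},\qquad \rho(\cD_y\Phi)\le\tfrac1{16}\qquad(y\in S).
\end{equation}

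(4) \emph{The set $S$ is small.} Take the monomials as an orthonormal basis. Each monomial acts as a partial permutation, so $T_g^a$ has operator norm at most $\|g\|$. Put $r_a=\lceil\frac12\rank T_H^a\rceil$. Then
\[
\tfrac18\le\sum_a\pi_ar_a\le1 .
\]
Consider $a$ with $r_a\ge1$. The squared product of the nonzero singular values of the integer matrix $T_H^a$ is a nonzero sum of squared minors, so it is at least one. Each singular value is at most $\|H\|$. It follows that the $r_a$ largest are at least $1/\|H\|$. By \eqref{eq:Hy}, the $r_a$ largest singular values of $T_{H_0}^a$ are at least $1/(2\|H\|)$.

Let the columns of $X_a$ and $Y_a$ be the corresponding right and left singular vectors, and define the polynomial
\[
h_a(y)=\Lambda^{-r_a}\det\big(Y_a^*\,T_{H_y}^a\,X_a\big).
\]
Put $h_a=1$ if $r_a=0$. Then $|h_a|\le1$ on the polydisc of radius $r_0$, and $\log(1/|h_a(0)|)\le3r_a\sqrt n$. By Lemma~\ref{lem:log}, the nonnegative function $U=\sum_a\pi_a\log(1/|h_a|)$ satisfies
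\[
\int U\,d\mu_D\le C\sqrt n\log n .
\]

Now let $y\in S$, and put $r_a'=\rank T^a_{\cD_y\Phi}$. By \eqref{eq:good}, at least $r_a-r_a'$ singular values of $Y_a^*T^a_{H_y}X_a$ are at most $e^{-n/4}$. The others are at most $\Lambda$. Therefore
\[
U(y)\ge\frac n4\sum_a\pi_a(r_a-r_a')\ge\frac n4\Big(\frac18-\frac1{16}\Big)=\frac n{64}.
\]
Markov's inequality gives $\mu_D(S)\le Cn^{-1/2}\log n$. Adding the exceptional set of step~(3) completes the proof.
\end{proof}

We now turn to smooth activations. Call a Lipschitz function $\phi$ \emph{admissible} if, for all small $\delta$, it is uniformly within $\delta$ of a spline of complexity $(\log\frac1\delta)^{\mathcal O(1)}$. The hyperbolic tangent, logistic, softplus, SiLU, GELU and Gaussian functions are admissible. Indeed, each is holomorphic with bounded derivative in a strip around $\R$, and approaches affine functions exponentially fast at $\pm\infty$. So Taylor polynomials of degree $\mathcal O(\log\frac1\delta)$ on $\mathcal O(\log\frac1\delta)$ intervals, together with two affine pieces, suffice.

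\begin{corollary}\label{cor:smooth}
Let $\phi$ be admissible, and let $n,L,N$ be as in Theorem~\ref{thm:main}, with $n_0$ depending also on $\phi$. If $\Phi$ has activation $\phi$, and the weights leaving its hidden nodes are at most $\exp(\exp(n^{1/3}))$ in modulus, then
\[
\mu\{|\Phi-F|\le e^{-n}\}\le n^{-1/3}.
\]
\end{corollary}

\begin{proof}
Let $B$ be the bound on the weights. By induction over the layers, replacing $\phi$ by a spline within $\delta$ changes the output by at most $\delta(CNB)^L$, with $C$ depending on $\phi$. This is at most $e^{-n}$ for some $\delta$ with $\log\frac1\delta\le\exp(2n^{1/3})$. The spline then has complexity at most $e^{\sqrt n}$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{corollary}\label{cor:operator}
Let $\Phi_1,\dots,\Phi_M$ be any number of outputs of a network as in Theorem~\ref{thm:main} or Corollary~\ref{cor:smooth}, and let $\zeta_1,\dots,\zeta_M\in H_0^1(\Omega)$. Then
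\[
\Big\|u_y-\sum_j\Phi_j(y)\zeta_j\Big\|_{H_0^1}>\frac{e^{-n}}{\|f\|_{H^{-1}}}
\]
outside a set of measure at most $n^{-1/3}$. If $f\in L^2$, the same holds for $\zeta_j\in L^2$, with both norms taken in $L^2$.
\end{corollary}

\begin{proof}
Apply the scalar result to the output $\sum_j\langle f,\zeta_j\rangle\Phi_j$.
\end{proof}

\begin{remark}
Corollary~\ref{cor:operator} covers DeepONets \cite{Lu} with any sensors and any trunk network, where $L$ and $N$ refer to the branch network. It also covers Fourier neural operators \cite{FNO} evaluated on a grid and interpolated linearly in the grid values, where $N$ counts all evaluations of the activation.
\end{remark}

\begin{remark}
The bound on $N$ grows faster than any power of $n$ throughout the range $L\le\frac14\log\log n$. So spectral accuracy requires more than $\frac14\log\log\log\frac1\veps$ hidden layers for small $\veps$. The weights allowed in Corollary~\ref{cor:smooth} are far larger than any power of $1/\veps$. There is no conflict with the barrier of \cite{VS}, because here the error is exponentially small in a power of the number of relevant parameters.
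\end{remark}

\section{Conclusion}

We have shown that the growing depth of constructions such as ChebNet is necessary for spectral accuracy in a basic high dimensional problem. For Darcy's equation in dimension two or more, every fixed depth forces a size exponential in a power of $\log\frac1\veps$, and neither high powers nor the usual smooth activations remove this cost.

The bounds are not sharp in $L$. The exponent lies between $c5^{-L}$ and $1/L$, and on a polygon the least depth that gives spectral accuracy lies between the orders $\log\log\log\frac1\veps$ and $\log\log\frac1\veps$. We also leave open whether the bound on the weights in Corollary~\ref{cor:smooth} can be removed.

\appendix
\section{Proofs of the measure estimates}

\begin{proof}[Proof of Lemma~\ref{lem:deriv}]
(1) Choose one polynomial piece for each node. The argument of each node then becomes a polynomial in $y$. Subtracting breakpoints, over all such choices, gives finitely many polynomials. Remove the zero sets of those that are not identically zero, which is a null set. At every other point, induction over the layers shows that each argument is locally a polynomial that either avoids the breakpoints or is constant. Such a point is regular.

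(2) Restrict the network to a line. Suppose that the line has been divided into intervals, possibly single points, on which the nodes of the first $j$ layers are polynomials of degree at most $s^j$. On each interval, the nonconstant arguments of layer $j+1$ meet breakpoints at no more than $Ns^{j+1}$ points. So each layer multiplies the number of intervals by at most $3Ns^L$. Hence $g=\Phi-Q$ has at most $(3Ns^L)^L$ polynomial pieces, of degree at most $s^L$. Up to finitely many points, the set $\{|g^{(\nu)}|>\eta\}$ consists of at most $(3Ns^L)^{L+1}$ intervals on which $g$ is a polynomial.

On one such interval, suppose that $\{|g|\le\veps\}$ has length greater than $l$. It then contains $\nu+1$ points with consecutive distances at least $l/\nu$. The divided difference of $g$ at these points is at least $\eta/\nu!$ in modulus, by the mean value theorem. By its explicit formula, it is at most $\veps(2\nu/l)^\nu/\nu!$. Therefore $l\le2\nu(\veps/\eta)^{1/\nu}$.

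(3) Let $\xi$ be a vector of nonnegative integers with $1\le|\xi|_1\le\nu$; there are at most $(D+1)^\nu$ of them. Apply step~(2) to the lines $t\mapsto y+t\xi$. The projection of the cube onto $\xi^\perp$ has volume $2^{D-1}|\xi|_1/|\xi|_2$, so
\[
\mu_D\{|g|\le\veps,\ |\partial_\xi^\nu g|>\eta\}\le\nu^2(3Ns^L)^{L+1}(\veps/\eta)^{1/\nu}.
\]
At a regular point, polarization gives
\[
\partial_{i_1}\cdots\partial_{i_\nu}g=\frac1{\nu!}\sum_{\emptyset\ne J\subset\{1,\dots,\nu\}}(-1)^{\nu-|J|}\,\partial_{\xi_J}^\nu g,\qquad \xi_J=\sum_{j\in J}\mathbf e_{i_j}.
\]
If all these directional derivatives are at most $\eta$ in modulus, the left side is at most $2^\nu\eta/\nu!\le2\eta$. A union bound over $\xi$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
Write $y=t\hat y$ with $t=\|y\|_\infty$. Then $t$ is independent of $\hat y$ and has density $Dt^{D-1}\le D$ on $[0,1]$. Fix $\hat y$, and put $\varphi(t)=h(t\hat y)$, $a=\log(1/|h(0)|)$ and $r_1=\sqrt{r_0}$.

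Let $t_1,\dots,t_M$ be the zeros of $\varphi$ in $|t|<r_1$, with multiplicity, and write
\[
\varphi(t)=\varphi_1(t)\prod_{j=1}^M\frac{r_0(t-t_j)}{r_0^2-\bar t_jt}.
\]
By the maximum principle, $|\varphi_1|\le1$ for $|t|\le r_0$. Also $|\varphi_1(0)|\ge r_1^Me^{-a}$, so $M\le a/\log r_1$. The function $\log(1/|\varphi_1|)$ is nonnegative and harmonic in $|t|<r_1$. By Harnack's inequality it is at most $Ca$ on $[0,1]$.

On $[0,1]$, the $j$th factor of the product has modulus at least $|t-t_j|/(2r_0)$, and
\[
\int_0^1Dt^{D-1}\log\frac1{|t-t_j|}\,dt\le\log(2D)+D\int_\R\log_+\frac1{2D|t|}\,dt=\log(2D)+1 .
\]
Adding these bounds and averaging over $\hat y$ proves the lemma.
\end{proof}

\end{document}
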